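# Message Passing Stein Variational Gradient Descent Beats Monte Carlo Uniformly in the Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Message passing Stein variational gradient descent (MP-SVGD) with $M$ particles has been observed to outperform $M$ Monte Carlo samples, even when the dimension $D$ is far larger than $M$. We show that in this regime no reweighting or thinning of independent samples can improve on the rate $M^{-1/2}$. We then prove that moving the samples does improve on it. For smooth Markov random fields with periodic variables on grid-like graphs, we construct local kernels whose form depends only on the graph. Started from independent samples, the resulting iteration solves nearly $M$ Stein equations per node, for every $D$. For weakly coupled models, its last iterate integrates all $C^s$ functions of $k\ge2$ neighboring variables at a rate arbitrarily close to $M^{-s/k}$, with constants independent of $D$. No $M$-point rule beats that rate even in dimension $k$. Under a Poincaré inequality alone, the error is still $o(M^{-1/2})$ uniformly in $D$. At arbitrary coupling, the same analysis compresses a large sample to $M$ equally weighted points at the near-optimal rate.

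## 1 Introduction

Stein variational gradient descent (SVGD) (Liu & Wang, 2016) approximates a distribution by deterministically interacting particles. Its main attraction is particle efficiency: particles that repel each other should represent the target better than independent samples do.

Zhuo et al. (2018) showed that the repulsion fades in high dimension. They proposed MP-SVGD, which restores it on graphical models by using local kernels. Their experiments go beyond the prevention of collapse. In image denoising, a Gibbs sampler needed several hundred samples to match at most 100 particles. Their best kernel was a sum over factors, and they argued that it reduces the relevant dimension to the size of the largest factor. This suggests a precise question. Can one set of $M$ particles in dimension $D\gg M$ approximate each $k$-variable local marginal as well as the best $M$ points chosen for that marginal alone?

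We answer yes for weakly coupled models, up to an arbitrarily small loss in the exponent (Theorem 4). The main step needs only a Poincaré inequality: message passing solves a system of local Stein equations that is almost as large as the number of unknowns (Theorem 3). We use this to beat Monte Carlo beyond weak coupling (Theorem 5), and adapt it to compress samples at any coupling (Theorem 6). All guarantees concern the last iterate of a discrete-time algorithm. They use trigonometric kernels and a sampled initialization, and do not cover the RBF kernel with the median heuristic.

**Related work.** Wang et al. (2018) introduced local kernels independently of Zhuo et al. For ordinary SVGD, Banerjee et al. (2024) proved the rate $M^{-1/2}$ in kernel Stein discrepancy, with constants polynomial in $D$. Other work treats uniform-in-time propagation of chaos (Balasubramanian et al., 2026), local convergence of the mean-field flow (Chizat et al., 2026), and spectral kernels adapted to the target (Chewi et al., 2020; Teolis & de Hoop, 2026). Xu et al. (2022) observed faster rates numerically. To our knowledge, no rate better than $M^{-1/2}$ with constants independent of $D$ was known for these methods.

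Our starting point is due to Liu & Wang (2018): under a rank condition, fixed points of SVGD with a finite-rank kernel satisfy the corresponding Stein equations. We prove that the dynamics solves these equations, at nearly the largest possible rank and uniformly in $D$. Equal-weight quadratures of optimal size are known on spheres of fixed dimension (Bondarenko et al., 2013). Our problem requires many such quadratures on overlapping sets of variables to be realized by the same points.

Stein importance weights (Liu & Lee, 2017), control functionals (Oates et al., 2017) and kernel thinning (Dwivedi & Mackey, 2021) beat Monte Carlo in fixed dimension without moving the samples. Proposition 2 limits any single weighted sample produced in this way. Dimension-free bounds on local marginals appear in Rebeschini & van Handel (2015) and Cui et al. (2024), without an improvement on the Monte Carlo rate.

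## 2 Preliminaries

Consider a graph on $D$ nodes whose balls satisfy $|\mathcal B(d,\rho)|\le A_0(1+\rho)^\nu$, such as a grid. The target on $\mathbb T^D=(\mathbb R/2\pi\mathbb Z)^D$ is
$$p\propto e^{-V},\qquad V(x)=\sum_F U_F(x_F),\qquad \|U_F\|_{C^j}\le A_j\quad(j\ge1),$$
where $F$ ranges over cliques. Fix $k\ge2$. A *window* is a connected set of at most $k$ nodes.

We write $q(f)=\int f\,dq$, and $dx$ for the uniform probability measure. For $n\in\mathbb Z^D$, let $\chi_n(x)=e^{\mathrm i n\cdot x}$, and let $|n|$ be the Euclidean norm.

We use two measures of dependence. The first is the Poincaré inequality
$$\operatorname{Var}_p f\le C_P\,p(|\nabla f|^2).\tag{P}$$
The second is the coupling strength, defined for $a\ge0$ by
$$\beta_a=\max_d\sum_{F\ni d}\sum_{j\in\mathbb Z^F}|j_d|\,|\hat U_F(j)|\,w_F(j)^a,\qquad w_F(j)=e^{|F|}\prod_{d'\in F}(1+|j_{d'}|).$$
Each $\beta_a$ is bounded independently of $D$ and is proportional to the inverse temperature. For the potentials $-\lambda\cos(x_d-x_{d'})$ on a square grid, $\beta_0=4|\lambda|$. If $\beta_0<1$, then (P) holds with $C_P=1/(1-\beta_0)$ (Appendix C.1).

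Constants may depend on $\nu$, $k$, $(A_j)$, and on $C_P$ when (P) is assumed. They never depend on $D$.

The Stein operator is $\mathcal Ag=\nabla\cdot g-\nabla V\cdot g$. It satisfies $p(f\mathcal Ag)=-p(\nabla f\cdot g)$. We put $Lf=\mathcal A\nabla f$. For a matrix-valued kernel $K$ (Wang et al., 2019) and an empirical measure $q$, the SVGD direction is
$$\phi(x)=\mathbb E_{y\sim q}\big[K(x,y)\nabla\log p(y)+\nabla_y\cdot K(x,y)\big].\tag{1}$$
MP-SVGD takes $K=\operatorname{diag}(k_1,\dots,k_D)$, where $k_d$ depends only on variables near $d$.

## 3 Towards Understanding the Limits of Particle Efficiency

The first limit is classical (Bakhvalov, 1959). It identifies the best rate one can hope for.

**Proposition 1.** *Let $|S|=k$ and $s>0$. Every signed measure $q$ supported on $M$ points satisfies*
$$\sup_{\|f\|_{C^s(\mathbb T^S)}\le1}|q(f)-p(f)|\ge c_s M^{-s/k}.$$

The second limit is specific to high dimension. A weighted subsample has about $M$ parameters, which must serve all $D$ marginals.

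**Proposition 2.** *Let $p$ be uniform, and draw $M'\ge M$ independent samples. With probability at least $1-M'^2e^{-D/(8M^2)}$, every signed measure $q$ of mass one supported on at most $M$ of the samples satisfies*
$$\frac1D\sum_{d}\big|q(e^{\mathrm ix_d})-p(e^{\mathrm ix_d})\big|^2\ge\frac1{2M}.$$

Thus reweighting and thinning cannot beat the Monte Carlo rate once $D\gg M^2\log M'$, even for independent coordinates. Weights tailored to each test function escape this bound, but they do not define one approximating distribution. Moving the particles provides $M$ parameters per node.

## 4 Message Passing with Cluster Kernels

### 4.1 A Decomposition of Stein's Identity

For $n\ne0$, let $d(n)$ be the first node of $\operatorname{supp}n$ that maximizes $\lfloor\log_2|n_d|\rfloor$. We use either of the directions
$$\xi(n)=\mathbf e_{d(n)}/n_{d(n)}\quad\text{(coordinate)},\qquad \xi(n)=n/|n|^2\quad\text{(gradient)}.$$
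Both satisfy $\xi(n)\cdot n=1$ and $|\xi(n)|_1\le1$. Put $g_n=\mathrm i\,\xi(n)\chi_n$ and
$$h_n=\mathcal Ag_n=-(1+\mathrm i\,\xi(n)\cdot\nabla V)\chi_n=-\chi_n+\sum_j(\xi(n)\cdot j)\hat V(j)\chi_{n+j}.\tag{2}$$

The target satisfies $p(h_n)=0$. Each such equation expresses one Fourier moment through moments that involve neighboring nodes, so the equations do not close on a window. However, each step outward costs a factor of the coupling and mostly adds low frequencies. A kernel should therefore resolve $k$ coordinates finely and a surrounding cluster coarsely.

### 4.2 Cluster Based Kernels

Take integers $b\le N$ and set $\ell=\lfloor\log b\rfloor$. Define
$$\omega(n)=\min_{|H|\le k}\prod_{d\notin H}(1+|n_d|).$$
Let $\mathcal M$ be the set of $n\ne0$ such that $|n|_\infty\le N$, $\omega(n)\le b$, and $\operatorname{supp}n$ lies in a connected set of at most $\ell$ nodes. Our kernel is
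$$K(x,y)=\sum_{n\in\mathcal M}\xi(n)\xi(n)^\top\cos(n\cdot(x-y)).$$

The *coordinate kernel* is diagonal, with
$$k_d(x,y)=\sum_{n\in\mathcal M:\,d(n)=d}n_d^{-2}\cos(n\cdot(x-y)).$$
For it, (1) is exactly the MP-SVGD direction, with the Markov blanket enlarged to $\mathcal B(d,\ell)$. Like the Multi-Kernel of Zhuo et al., $k_d$ is a sum of low-dimensional kernels. The *gradient kernel* is equally local but is not diagonal. For both, (1) becomes
$$\phi=\sum_{n\in\mathcal M}q(\bar h_n)\,g_n.\tag{3}$$

### 4.3 Final Algorithm

Let $C_1$ be a sufficiently large integer, and let $C_0$ be sufficiently large in terms of $C_1$. Both are constants in the sense of Section 2. For $\theta\in(0,1/2]$, set
$$b=\lfloor M^{\theta^2/C_0}\rfloor,\qquad b\le N\le M^{(1-\theta)/k},\qquad \epsilon=b^{-C_1-1},\qquad T=b^{2C_1+3}.$$

> **Algorithm 1.**
> 1. Draw $x_0^1,\dots,x_0^M$ independently from $p$. Let $q_t$ denote the empirical measure of $(x_t^i)_{i\le M}$.
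> 2. For $t=0,\dots,T-1$, compute $\phi_t$ from $q_t$ by (3). Update all nodes in parallel by $x_{t+1}^i=x_t^i+\epsilon\phi_t(x_t^i)$.
> 3. Return $q_T$.

Step 2 is deterministic and uses the target only through its score at the particles. By the count in Appendix B.1, its total cost is $O(DM^2)$.

## 5 Guarantees

Throughout, $M\ge M_0$. The constants $M_0$ and $C$ may also depend on $\theta$ and $s$. There is no restriction on $D$.

**Theorem 3 (Stein equations).** *Use the gradient kernel and assume (P), or use the coordinate kernel and assume $\beta_2\le1/2$. For each node $o$, with probability at least $1-e^{-b}$,*
$$|q_T(h_n)|\le e^{-b}\qquad\text{for all }n\in\mathcal M\text{ supported in }\mathcal B(o,\ell).$$

A window of $k$ nodes carries $kM$ unknowns, and the theorem solves on the order of $M^{1-\theta}$ equations on it. The difficulty is to keep every particle within one wavelength $1/N$ of its starting point. An $L^2$ stability bound alone would require $M\gtrsim N^{2k}$. The sampling error between overlapping windows, on the other hand, is not small as an operator on $L^\infty$. We therefore prove stability in every $L^r$ and interpolate.

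**Theorem 4 (near-optimal rate).** *Let $s>0$ and $a=C_0(1+s/k)/\theta^2$, and assume $\beta_a\le1/2$. Use either kernel with $N=\lfloor M^{(1-\theta)/k}\rfloor$. For each window $S$, with probability at least $1-e^{-b}$,*
$$\sup_{\|f\|_{C^s(\mathbb T^S)}\le1}|q_T(f)-p(f)|\le C\,M^{-(1-2\theta)s/k}.$$
*The bound holds with probability at least $1-2e^{-b}$ if Step 1 is replaced by $2b$ sweeps of $M$ independent Gibbs samplers with arbitrary starting points.*

By Proposition 1, the exponent $s/k$ cannot be improved. For a pairwise model and $k=2$, the edge marginals are approximated essentially as well as in a two-dimensional problem. A union bound covers all windows at once when $M$ exceeds a power of $\log D$.

Only the interactions need to be weak. Smooth node potentials, including multimodal ones, can be removed beforehand by applying their distribution functions coordinatewise.

**Theorem 5 (beyond weak coupling).** *Assume (P), and use the gradient kernel with $\theta=1/2$ and $N=b$. For every window $S$ and every $f$ with $\|f\|_{C^{k+2}(\mathbb T^S)}\le1$,*
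$$\big(\mathbb E|q_T(f)-p(f)|^2\big)^{1/2}\le C M^{-1/2}\exp\!\big(-c(\log M)^{1/(\nu+1)}\big).$$
*If $\beta_0<1$, the bound improves to $CM^{-1/2-c}$, with constants that also depend on $1-\beta_0$.*

If a large sample is available, no assumption on the dependence is needed. Let $\hat p$ be the empirical measure of $M'\ge M$ independent samples. Start from the first $M$ of them, use the gradient directions, and replace (3) by
$$\phi=\sum_{n\in\mathcal M}(\hat p-q)(\bar\chi_n)\,g_n.\tag{4}$$
This is a local form of maximum mean discrepancy descent (Arbel et al., 2019).

**Theorem 6 (compression at any coupling).** *Let $p$ be any target from Section 2, without (P). Use (4) with $N=\lfloor M^{(1-\theta)/k}\rfloor$. For each window $S$, with probability at least $1-e^{-b}$,*
$$\sup_{\|f\|_{C^s(\mathbb T^S)}\le1}|q_T(f)-\hat p(f)|\le C\,M^{-(1-\theta)s/k}.$$

## 6 Conclusions and Future Work

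In the setting studied here, the number of particles needed for a local marginal is governed by the size of that marginal, as the factor heuristic of Zhuo et al. suggests. Message passing attains this efficiency in dimensions where reweighting and thinning cannot.

The results have limits. The variables are periodic, the graph has polynomial growth, and the initialization comes from a sampler. The coupling threshold in Theorem 4 depends on $s$ and $\theta$, and we have not tried to make the constants practical. Convergence from a cold start, general bounded-degree graphs, and the best score-only exponent at a fixed coupling remain open.

## References

- Arbel, M., Korba, A., Salim, A., Gretton, A. Maximum mean discrepancy gradient flow. NeurIPS, 2019.
- Bakhvalov, N. S. On the approximate calculation of multiple integrals. Vestnik Moskov. Univ., 1959.
- Balasubramanian, K., Banerjee, S., Korba, A. Uniform-in-time propagation-of-chaos for Stein variational gradient descent. arXiv:2607.00149, 2026.
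- Banerjee, S., Balasubramanian, K., Ghosal, P. Improved finite-particle convergence rates for Stein variational gradient descent. arXiv:2409.08469, 2024.
- Bondarenko, A., Radchenko, D., Viazovska, M. Optimal asymptotic bounds for spherical designs. Ann. of Math., 2013.
- Chewi, S., Le Gouic, T., Lu, C., Maunu, T., Rigollet, P. SVGD as a kernelized Wasserstein gradient flow of the chi-squared divergence. NeurIPS, 2020.
- Chizat, L., Colombo, M., Colombo, R., Fernández-Real, X. Quantitative local convergence of mean-field Stein variational gradient flow. arXiv:2605.09456, 2026.
- Cui, T., Liu, S., Tong, X. T. Stein's method for marginals on large graphical models. arXiv:2410.11771, 2024.
- Dwivedi, R., Mackey, L. Kernel thinning. COLT, 2021.
- Liu, Q., Lee, J. D. Black-box importance sampling. AISTATS, 2017.
- Liu, Q., Wang, D. Stein variational gradient descent: a general purpose Bayesian inference algorithm. NeurIPS, 2016.
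- Liu, Q., Wang, D. Stein variational gradient descent as moment matching. NeurIPS, 2018.
- Oates, C. J., Girolami, M., Chopin, N. Control functionals for Monte Carlo integration. JRSS B, 2017.
- Rebeschini, P., van Handel, R. Can local particle filters beat the curse of dimensionality? Ann. Appl. Probab., 2015.
- Ruelle, D. *Statistical Mechanics: Rigorous Results*. Benjamin, 1969.
- Teolis, T., de Hoop, M. V. Target-adapted Green-Bessel SVGD: uniform-in-time propagation of chaos and last-iterate consistency. arXiv:2609.08122, 2026.
- Tropp, J. A. User-friendly tail bounds for sums of random matrices. Found. Comput. Math., 2012.
- Wang, D., Tang, Z., Bajaj, C., Liu, Q. Stein variational gradient descent with matrix-valued kernels. NeurIPS, 2019.
- Wang, D., Zeng, Z., Liu, Q. Stein variational message passing for continuous graphical models. ICML, 2018.
- Xu, L., Korba, A., Slepčev, D. Accurate quantization of measures via interacting particle-based optimization. ICML, 2022.
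- Zhuo, J., Liu, C., Shi, J., Zhu, J., Chen, N., Zhang, B. Message passing Stein variational gradient descent. ICML, 2018. arXiv:1711.04425.

---

# Appendix

## A Detailed Proofs for Section 3

The conditional density of $x_d$ given the other coordinates lies in $[C^{-1},C]$. Hence, for every set $S$ of nodes,
$$C^{-|S|}\le p(x_S)\le C^{|S|}.\tag{5}$$

**Proof of Proposition 1.** Cut $\mathbb T^S$ into between $2M$ and $CM$ equal cubes. At least half contain no projected point in their interior. Put a smooth nonnegative bump of height $c_sM^{-s/k}$ inside each such cube, and let $f$ be the sum of the bumps. Then $\|f\|_{C^s}\le1$ and $q(f)=0$, while $p(f)\ge c_s'M^{-s/k}$ by (5). ∎

**Proof of Proposition 2.** For samples $z^i$ and weights $w$, the left side equals $w^\top\Gamma w$, where $\Gamma_{ii'}=D^{-1}\sum_d\cos(z_d^i-z_d^{i'})$. By Hoeffding's inequality, with the stated probability all off-diagonal entries have modulus at most $1/(2M)$. Since $1\le|w|_1^2\le M|w|^2$,
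$$w^\top\Gamma w\ge|w|^2-\frac{|w|_1^2}{2M}\ge\frac{|w|^2}2\ge\frac1{2M}.\qquad∎$$

## B Detailed Proof of Theorem 3

Write $X\lessapprox Y$ if $X\le b^CY$ for $M\ge M_0$, with an exponent $C$ independent of $\theta$ and $C_0$. Constants, powers of $\log M$, and $C^\ell$ are all $\lessapprox1$. Lemmas 7 and 8 do not involve $T$, and they determine $C_1$. After that, $T\lessapprox1$. We choose $C_0$ last.

### B.1 Counting and Localization

A *pattern at $d$* consists of:

- a connected set of at most $\ell$ nodes containing $d$;
- a subset $H$ of at most $k$ of these nodes;
- integer values on the remaining nodes, with $\prod(1+|n_{d'}|)\le b$.

The degree is bounded, so there are at most $C^\ell$ choices of the two sets. There are at most $b^2\big(\sum_{v\in\mathbb Z}(1+|v|)^{-2}\big)^\ell\le b^23^\ell$ choices of values. Hence there are $\lessapprox1$ patterns at $d$.

Every $n\in\mathcal M$ with $n_d\ne0$ is given by a pattern at $d$ and its values on $H$. So there are $\lessapprox N^k$ such frequencies.

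The update at $d$ reads only coordinates in $\mathcal B(d,\ell)$. Delete from $\mathcal M$ all frequencies not supported in $\mathcal B(o,(T+2)\ell)$. By induction, the modified run and the original run agree on $\mathcal B(o,(T+2-t)\ell)$ at time $t$. It therefore suffices to analyze the modified run, and **from now on $\mathcal M$ denotes the reduced set**. Polynomial growth gives $|\mathcal M|\lessapprox N^k$, so $|\mathcal M|\le M$ for large $C_0$.

### B.2 The Gram Matrix

**Lemma 7.** *Fix a node $d$. Suppose every frequency of a smooth function $u$ is supported in some connected set of at most $2\ell$ nodes containing $d$. Then*
$$\|u\|_{L^2(p)}\lessapprox\|u\|_{L^2(dx)}\lessapprox\|u\|_{L^2(p)}.$$

*Proof.* Let $\mathcal S$ be the family of all subsets of these connected sets. It has at most $C^\ell$ members. Write $u=\sum_{S\in\mathcal S}u_S$, where $u_S$ collects the frequencies with support exactly $S$. By (5), the two norms of each $u_S$ agree up to a factor $C^\ell$. The first inequality follows.

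Let $E_{d'}$ average uniformly over $x_{d'}$. The lower bound on conditional densities makes $E_{d'}$ bounded on $L^2(p)$. Put $D_S=\prod_{d'\in S}(I-E_{d'})$. Then $D_Su=\sum_{S'\supseteq S}u_{S'}$, which vanishes unless $S\in\mathcal S$. Möbius inversion gives
$$u_S=\sum_{S'\in\mathcal S,\ S'\supseteq S}(-1)^{|S'\setminus S|}D_{S'}u.$$
Thus $\|u_S\|_{L^2(p)}\le C^\ell\|u\|_{L^2(p)}$. Apply (5) and sum over $S$. ∎

Define the Hermitian matrix
$$G(n,n')=p(\bar h_nh_{n'})=p\Big[(1-\mathrm i\xi(n)\cdot\nabla V)(1+\mathrm i\xi(n')\cdot\nabla V)\chi_{n'-n}\Big].\tag{6}$$
Since $G(n,n')=-p(\nabla\bar h_n\cdot g_{n'})$, this entry vanishes unless the two supports are within distance one.

**Lemma 8.** *Under either hypothesis of Theorem 3, the spectrum of $G$ lies in $[b^{-C_1},b^{C_1}]$ for a suitable $C_1$.*

*Proof.* For $m\in\mathbb C^{\mathcal M}$, put $g=\sum m_ng_n$ and $h=\mathcal Ag$. Two integrations by parts give
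$$m^*Gm=p(|h|^2)=\sum_{d,d'}p\big(\partial_dg_{d'}\,\overline{\partial_{d'}g_d}+\partial_d\partial_{d'}V\,g_d\overline{g_{d'}}\big),\tag{7}$$
where $g_d$ denotes a component of $g$. We have $\|\nabla^2V\|_{\rm op}\le C$ and $|n||\xi(n)|\le2\sqrt\ell$. Applying Lemma 7 and Parseval's identity to each $g_d$ and $\partial_{d'}g_d$ proves the upper bound.

*Lower bound for the gradient kernel.* Here $g=\nabla f$ and $h=Lf$, with $f=\sum m_n\chi_n/|n|^2$. By (P), $p(|\nabla f|^2)\le C_P\,p(|Lf|^2)$. So (7) gives $p(|\nabla^2f|^2)\le C\,p(|h|^2)$. By Lemma 7,
$$|m|^2=\int|\nabla^2f|^2dx\lessapprox p(|\nabla^2f|^2)\lessapprox p(|h|^2).$$

*Lower bound for the coordinate kernel.* By (2), every frequency of $h$ is supported in a connected set of at most $2\ell$ nodes. Let $P_d$ be the conditional expectation under $p$ given all coordinates except $x_d$.

Take a set $I$ of nodes at mutual distance greater than $2\ell$. Given $x_{I^c}$, the coordinates in $I$ are independent and $h$ is additive in them. Therefore $\sum_{d\in I}p(|h-P_dh|^2)\le p(|h|^2)$. Greedy coloring partitions the nodes into $\lessapprox1$ such sets. Since $(I-E_d)h=(I-E_d)(h-P_dh)$, Lemma 7 yields
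$$\sum_{n\ne0}|\hat h(n)|^2\le\sum_d\int|(I-E_d)h|^2dx\lessapprox p(|h|^2).$$

On $\mathcal M$ we have $\hat h=-(I-\Theta^\top)m$, where $\Theta(n,n+j)=(\xi(n)\cdot j)\hat V(j)$ is viewed as a matrix on $\mathcal M$. It remains to show that $\|(I-\Theta)^{-1}\|_{\rm op}\lessapprox1$.

The weight $\varpi(j)=\prod_d(1+|j_d|)^2$ is submultiplicative. So $\beta_2\le1/2$ implies
$$\sum_{n'}|\Theta^t(n,n')|\,\varpi(n'-n)\le2^{-t}.$$
Fix $n'$. If $\Theta^t(n,n')\ne0$, the two supports are within distance $t$. This leaves $\lessapprox(1+t)^\nu$ possible supports for $n$. For each of them, $\sum_n\varpi(n'-n)^{-1}\le3^\ell$. The row and column sums of $|\Theta^t|$ are thus $\lessapprox(1+t)^\nu2^{-t}$. Schur's test and summation over $t$ finish the proof. ∎

### B.3 Stability in $L^r$

Put $B=(T+1)b$. Call an integer $v\in[-N,N]$ *regular* if $|v|$ is at distance greater than $B$ from $N$ and from each of $1,2,4,\dots$. Partition the integers of $[-N,N]$ into maximal regular intervals and irregular singletons. There are $\lessapprox1$ pieces. A *cell* is a product of such pieces that meets $\mathcal M$. Its *long* coordinates are those with a regular interval.

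If $n\in\mathcal M$ and $|n_d|\ge b$, then $d$ belongs to every set $H$ witnessing $\omega(n)\le b$. Changing this coordinate within $b\le|n_d|\le N$ therefore preserves membership in $\mathcal M$. It follows that:

- the cells partition $\mathcal M$;
- each cell has at most $k$ long coordinates;
- $\operatorname{supp}n$ and $d(n)$ are constant on each cell;
- there are $\lessapprox1$ cells in total, by B.1.

For $c\in\mathbb C^{\mathcal M}$ and a cell $Q$, define
$$c_Q=\sum_{n\in Q}c(n)\chi_n,\qquad \|c\|_r=\max_Q\|c_Q\|_{L^r(dx)},\qquad E_Q(x)=\prod_{d\text{ long}}\min(N,|x_d|^{-1}).$$
Here $|x_d|$ is the distance to $2\pi\mathbb Z$. Note that $\int E_Q\,dx\lessapprox1$ and $E_Q\le N^k$. Moving each coordinate by at most $1/N$ changes $E_Q$ by at most a constant factor.

For a function $\psi$ on $Q$, let $[\psi]=\max|n|^{|\alpha|}|\Delta^\alpha\psi(n)|$. Here $\alpha$ ranges over sets of long coordinates, including the empty set. The operator $\Delta^\alpha$ is the mixed forward difference, taken wherever it is defined within $Q$. The discrete product rule gives $[\psi\psi']\le C[\psi][\psi']$.

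**Lemma 9.** *We have $|\sum_{n\in Q}\psi(n)\chi_n(x)|\lessapprox[\psi]E_Q(x)$. Consequently, the Fourier multiplier $\psi\mathbf 1_Q$ has norm $\lessapprox[\psi]$ on $L^r$, and norm $\lessapprox N^{k/r}[\psi]$ from $L^r$ to $L^\infty$.*

*Proof.* Summation by parts in the long coordinates writes $\psi$ as a combination of indicators of sub-boxes of $Q$. Since $|n|\ge\max(1,|n_d|)$ for every $d$, the moduli of the coefficients sum to at most $C[\psi]\log^kN$. The exponential sum over a sub-box is at most $CE_Q$ in modulus. The operator bounds follow from Young's inequality. ∎

Let $G_1$ be $G$ with the entries at $|n-n'|_\infty>b$ set to zero. In (6), integrate by parts $m$ times in a coordinate where $|n_d-n'_d|>b$. Each removed entry is at most $C_mb^{-m}$, which is at most $M^{-5}$ for a suitable fixed $m$. Thus $G_1$ is Hermitian with spectrum in $[b^{-C_1}/2,\,2b^{C_1}]$. With $\kappa=\epsilon b^{-C_1}/4$,
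$$\|I-\epsilon G_1\|_{\rm op}\le1-2\kappa.\tag{8}$$

Put $\tilde G(n,n')=G(n,n')|n'|/|n|$, and define $\tilde G_1$ in the same way. Since $|\mathcal M|\le M$ and $1\le|n|\le M$, the matrix $\tilde G-\tilde G_1$ has norm at most $1/M$ for $\|\cdot\|_r$.

**Lemma 10.** *There is $1\le\Lambda\lessapprox1$ such that, for $t\le T$ and $1\le r\le\infty$,*
$$\|(I-\epsilon\tilde G_1)^tc\|_r\le\Lambda(1-2\kappa)^t\|c\|_r.$$

*Proof.* Call $n,n'\in\mathcal M$ adjacent if $|n-n'|_\infty\le b$ and their supports are within distance one. Fix a cell $Q$ and $n\in Q$. Let $\mathcal J$ be the set of $j$ such that $n+j$ can be reached from $n$ in at most $T$ steps.

Along such a path each coordinate changes by at most $Tb$. So each long coordinate keeps its sign and dyadic level, and its modulus stays in $[b,N]$. Translating the path so that it starts at another point of $Q$ therefore preserves membership in $\mathcal M$, supports, and the nodes $d(\cdot)$. In particular, $\mathcal J$ depends only on $Q$.

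An endpoint is given by one of $\lessapprox1$ patterns and at most $k$ values, each within $Tb$ of the corresponding value of $n$. Hence $|\mathcal J|\lessapprox1$. Also $|j|\lessapprox1$, so $|n|\lessapprox|n+j|\lessapprox|n|$. Differentiating the formulas for $\xi$ gives, as functions of $n\in Q$,
$$\big[\,|n|\,\xi_d(n+j)\big]\lessapprox1,\qquad\big[\,|n+j|/|n|\,\big]\lessapprox1.\tag{9}$$

Let $X(n)$ be the principal submatrix of $I-\epsilon G_1$ on $n+\mathcal J$, indexed by $\mathcal J$. Expanding over paths shows that
$$(I-\epsilon G_1)^t(n,n+j)=(X(n)^t)_{0j}\qquad(j\in\mathcal J),$$
and that the other entries of row $n$ vanish. By (8), $\|X(n)\|_{\rm op}\le1-2\kappa$.

In (6), the entry at $(n+j,n+j')$ depends on $n$ only through the two vectors $\xi$. So (9) and $|\mathcal J|\lessapprox1$ give $\|\Delta^\alpha X(n)\|_{\rm op}\lessapprox|n|^{-|\alpha|}$.

By the product rule, $\Delta^\alpha(X^t)$ is a sum of at most $t^{|\alpha|}$ products. In each, at most $k$ factors are differenced, and the others are values of $X$. Therefore the symbol
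$$\psi_j(n)=(X(n)^t)_{0j}\,|n+j|/|n|$$
satisfies $[\psi_j]\lessapprox(1-2\kappa)^t$.

Finally, $((I-\epsilon\tilde G_1)^tc)_Q$ is the sum over $j\in\mathcal J$ of the multiplier $\psi_j\mathbf 1_Q$ applied to $\chi_{-j}\sum_{Q'}c_{Q'}$. Lemma 9 completes the proof. ∎

### B.4 The Initial Sample

Set
$$c_t(n)=q_t(\bar h_n)/|n|,\qquad u_n=\nabla\bar h_n/|n|,\qquad v_n=|n|\,g_n.$$
Then $\phi_t=\sum_n c_t(n)v_n$ and $p(u_n\cdot v_{n'})=-\tilde G(n,n')$. Let $R(n,n')=q_0(u_n\cdot v_{n'})$.

On a cell, $u_n(z)$ is a sum of $\lessapprox1$ terms $w(z)\psi(n)\bar\chi_n(z)$. Here $[\psi]\lessapprox1$ by (9), and $w$ is a vector field independent of $n$, with bounded values and gradient. The same holds for $v_n$, with $\chi_n$ in place of $\bar\chi_n$.

**Lemma 11.** *With probability at least $1-e^{-b}$, the following hold for all cells $Q,Q'$.*

1. $\sup_xq_0(E_Q(x-\cdot))\lessapprox1$.
2. $\|c_0\|_\infty\lessapprox N^{-1}\sqrt{N^k/M}$.
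3. *The $(Q,Q')$ block of $R+\tilde G$ has spectral norm $\lessapprox\sqrt{N^k/M}$.*

*Proof.* We use Bernstein's inequality in matrix form (Tropp, 2012, Theorem 1.6). Consider an average of $M$ independent copies of a centered $m_1\times m_2$ matrix $Y$ with $\|Y\|\le\lambda$ and $\|\mathbb EYY^*\|,\|\mathbb EY^*Y\|\le v$. Its norm is at most $C(\sqrt{vy/M}+\lambda y/M)$, except with probability $(m_1+m_2)e^{-y}$. We take $y=b^2$, which permits a union bound over $M^C$ events.

For (1), the summands lie in $[0,N^k]$ and have mean $\lessapprox1$ by (5). A grid of mesh $1/N$ in the long coordinates suffices.

For (2), $(c_0)_Q(x)$ is the sample average of the function $z\mapsto\sum_{n\in Q}\chi_n(x)\bar h_n(z)/|n|$. This function is centered, because $p(h_n)=0$. Its modulus is $\lessapprox\sum_Q|n|^{-1}\lessapprox N^{k-1}$. By (5) and Parseval's identity, its variance is $\lessapprox\sum_Q|n|^{-2}\lessapprox N^{k-2}$, where we use $k\ge2$. The modulus of $(c_0)_Q(x)$ depends only on the long coordinates and is $M^C$-Lipschitz. A grid of $M^C$ points therefore suffices.

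For (3), the block of $R$ is a sum of $\lessapprox1$ averages of rank-one matrices $\mathbf u\mathbf v^\top$, one for each component of the vector fields. We have $|\mathbf u|^2,|\mathbf v|^2\lessapprox N^k$. By (5) and Parseval's identity, $\|\mathbb E\mathbf u\mathbf u^*\|,\|\mathbb E\mathbf v\mathbf v^*\|\lessapprox1$. After centering, Bernstein's inequality applies with $\lambda,v\lessapprox N^k$. ∎

### B.5 The Nonlinear Iteration

Work on the event of Lemma 11, and take $r=4/\theta$. The fundamental theorem of calculus gives the exact identity $c_{t+1}=c_t+\epsilon R_tc_t$, where
$$R_t(n,n')=\frac1M\sum_i\int_0^1u_n\big(x_t^i+\tau\epsilon\phi_t(x_t^i)\big)\cdot v_{n'}(x_t^i)\,d\tau.$$

Let $\delta_t=\epsilon\sum_{t'\le t}\max_d\sup_x|\phi_{t',d}(x)|$. It bounds the displacement of every coordinate of every particle through time $t+1$. We claim that if $\delta_t\le1/N$, then
$$\|R_t+\tilde G_1\|_{r\to r}\lessapprox N\delta_t+M^{-\theta^2/4}.\tag{10}$$

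There are $\lessapprox1$ cells, so it suffices to treat one block $(Q,Q')$. We regard the block as an integral operator on $L^r(dx)$. Put
$$\Phi(x,z)=\sum_{n\in Q}\chi_n(x)u_n(z),\qquad\Psi(z,y)=\sum_{n'\in Q'}v_{n'}(z)\bar\chi_{n'}(y).$$
The blocks of $R$ and $-\tilde G$ have kernels $q_0(\Phi(x,\cdot)\cdot\Psi(\cdot,y))$ and $p(\Phi(x,\cdot)\cdot\Psi(\cdot,y))$. Both $\Phi$ and $\Psi$ depend on $\lessapprox1$ coordinates of $z$. Lemma 9 gives
$$|\Phi|+N^{-1}|\nabla_z\Phi|\lessapprox E_Q(x-z),\qquad|\Psi|+N^{-1}|\nabla_z\Psi|\lessapprox E_{Q'}(z-y).$$

It follows that the kernel of $R_t-R$ has modulus
$$\lessapprox N\delta_t\;q_0\big(E_Q(x-\cdot)E_{Q'}(\cdot-y)\big).$$
By Lemma 11(1), its integral in either $x$ or $y$ is $\lessapprox N\delta_t$. Schur's test gives the same bound for its norm on $L^r$.

The same kernel bounds and (5) show that the block of $R+\tilde G$ has norm $\lessapprox1$ on $L^\infty$. By Lemma 11(3), it has norm $\lessapprox M^{-\theta/2}$ on $L^2$. By the Riesz–Thorin theorem, its norm on $L^r$ is $\lessapprox M^{-\theta/r}=M^{-\theta^2/4}$. Adding $\tilde G_1-\tilde G$ proves (10).

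We now prove by induction that
$$\|c_t\|_r\le2\Lambda(1-\kappa)^t\|c_0\|_r\qquad(t\le T).\tag{11}$$
Suppose (11) holds through time $t<T$. Lemma 9 and Lemma 11(2) give
$$N\delta_t\lessapprox N\cdot M^{1/r}\|c_0\|_r\lessapprox M^{\theta/4-\theta/2}=M^{-\theta/4}.$$
For large $C_0$ this implies $\delta_t\le1/N$. By (10), $\zeta:=\max_{t'\le t}\|R_{t'}+\tilde G_1\|_{r\to r}\lessapprox M^{-\theta^2/4}$. Duhamel's formula and Lemma 10 yield
$$\begin{aligned}\|c_{t+1}\|_r&\le\Lambda(1-2\kappa)^{t+1}\|c_0\|_r+\epsilon\Lambda\zeta\sum_{t'\le t}(1-2\kappa)^{t-t'}\|c_{t'}\|_r\\&\le\Lambda\Big(1+\frac{2\epsilon\Lambda\zeta}{\kappa}\Big)(1-\kappa)^{t+1}\|c_0\|_r.\end{aligned}$$
Here $2\epsilon\Lambda\zeta/\kappa\le b^CM^{-\theta^2/4}$, which is at most one when $C_0\ge4C$. This proves (11).

Since $\kappa T=b^2/4$, we obtain $|q_T(h_n)|\le|n|\,\|c_T\|_r\le e^{-b}$ for every $n$ in the reduced set. If $n$ is supported in $\mathcal B(o,\ell)$, then $h_n$ depends only on $\mathcal B(o,2\ell)$, where the two runs agree. Theorem 3 follows. ∎

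## C Detailed Proofs of Theorems 4–6

Fix a node $o$ in the window $S$, and localize around it as in B.1.

### C.1 From Stein Equations to Moments

We first check that $\beta_0<1$ implies (P). Let $-Lf=\lambda f$ with $f$ nonconstant, and note that $f$ is smooth. Take Fourier coefficients, sum their moduli over $n\ne0$, and use $|n|_1\le|n|^2$. This gives
$$\sum_n|n|^2|\hat f(n)|\le(\beta_0+\lambda)\sum_n|n|^2|\hat f(n)|.$$
So the spectral gap is at least $1-\beta_0$.

The next lemma is a contraction argument of Kirkwood–Salsburg type (see Ruelle, 1969). Let $\ell_o(n)$ be the least size of a connected set containing $o$ and $\operatorname{supp}n$. We consider only frequencies supported in the connected component of $o$. Put
$$W(n)=\max\big\{e^{\ell_o(n)},\ \omega(n),\ 1+b|n|_\infty/N\big\}.$$
If $n\ne0$ and $W(n)\le b$, then $n\in\mathcal M$ and $n$ is supported in $\mathcal B(o,\ell)$.

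**Lemma 12.** *Assume $\beta_a<1$. Let $\sigma$ be a signed measure of mass zero and total variation norm $\|\sigma\|$. Suppose $|\sigma(h_n)|\le\tau$ whenever $n\ne0$ and $W(n)\le b$. Then*
$$|\sigma(\chi_n)|\le W(n)^a\max\big\{\|\sigma\|b^{-a},\ \tau/(1-\beta_a)\big\}\qquad\text{for all }n.$$

*Proof.* Let $Z=\sup_n|\sigma(\chi_n)|/W(n)^a$, which is finite. The ratio is zero at $n=0$, and at most $\|\sigma\|b^{-a}$ when $W(n)>b$.

For the remaining $n$, use (2). A factor $F$ contributes only if it meets $\operatorname{supp}n$. In that case $W(n+j)\le W(n)w_F(j)$ for $j\in\mathbb Z^F$, as one checks on each of the three terms defining $W$. Since $|\xi(n)|_1\le1$, the ratio is at most $\beta_aZ+\tau$. Hence $Z\le\max\{\|\sigma\|b^{-a},\,\beta_aZ+\tau\}$. ∎

### C.2 Proof of Theorem 4

Since $\beta_0\le\beta_2\le\beta_a\le1/2$, Theorem 3 applies to either kernel, with $C_P=2$.

By Jackson's theorem, there is a trigonometric polynomial $f_*$ on $\mathbb T^S$, of degree at most $N/b$ in each variable, with $\|f-f_*\|_\infty\le C(N/b)^{-s}$. It has at most $CM$ coefficients, each bounded by $C$. Its frequencies satisfy $W(n)\le e^k$. Lemma 12, with $\sigma=q_T-p$ and $\tau=e^{-b}$, gives
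$$|q_T(f)-p(f)|\le C(N/b)^{-s}+CMb^{-a}.$$
We have $b\le M^{\theta/k}$ and $b^{-a}\le CM^{-1-s/k}$. This proves the bound.

For the Gibbs initialization, recall that two densities proportional to $e^{u}$ and $e^{u'}$ are within total variation distance $\frac14\operatorname{osc}(u-u')$. So changing $x_{d'}$ changes the conditional law of $x_d$ by at most $\sum_{F\ni d,d'}\sum_{j_d\ne0}|\hat U_F(j)|$. The sum of these influences over $d'$ is at most $\beta_1\le1/2$.

Couple each chain to a stationary chain, maximally at every update. Each sweep halves the bound on the probability that a given coordinate disagrees. The output on $S$ depends on at most $M$ coordinates of each initial particle. After $2b$ sweeps these all agree with exact samples, except with probability $M^24^{-b}\le e^{-b}$. ∎

### C.3 Proof of Theorem 5

We may take $f$ real. Let $f^\perp=f-p(f)-\sum_{n\in\mathcal M}m_nh_n$ be the residual of the orthogonal projection of $f-p(f)$ onto the span of the $h_n$ in $L^2(p)$.

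**Step 1: reduction to the residual.** Since $N=b$, we have $|\mathcal M|\lessapprox1$ and $|n|\lessapprox1$. By Lemma 8, $|m|\lessapprox1$. Thus $f^\perp$ depends on $\lessapprox1$ coordinates and has $C^2$ norm $\lessapprox1$.

On the event of Lemma 11, inequality (11) gives $|c_t(n)|\lessapprox M^{-1/2}$. So the fields $\phi_t$, their gradients, and the displacements are all $\lessapprox M^{-1/2}$. With $\gamma_n=\epsilon\sum_{t<T}c_t(n)$, it follows that
$$x_T^i-x_0^i=\sum_n\gamma_nv_n(x_0^i)+O(b^C/M),\qquad|\gamma_n|\lessapprox M^{-1/2}.$$
Taylor's formula and the bound $|q_T(h_n)|\le e^{-b}$ give
$$q_T(f)-p(f)=q_0(f^\perp)+\sum_n\gamma_n\,q_0(\nabla f^\perp\cdot v_n)+O(b^C/M).$$

By orthogonality, $p(\nabla f^\perp\cdot v_n)=-|n|\,p(f^\perp h_n)=0$. Each empirical average in the sum therefore has root mean square $\lessapprox M^{-1/2}$. Off the event, the error is at most $2$. Hence
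$$\big(\mathbb E|q_T(f)-p(f)|^2\big)^{1/2}\le M^{-1/2}\|f^\perp\|_{L^2(p)}+b^C/M.$$
The last term is at most $M^{-3/4}$ for large $C_0$. The first is the error of the best Stein control variate in this span (compare Oates et al., 2017).

**Step 2: the residual under (P).** Let $\tau=c'(\log b)^{1/(\nu+1)}$ and $A=\mathcal B(o,\lceil C'\tau\rceil)$. Let $L^A$ be the generator on $\mathbb T^A$ for the potential $\sum_{F\subseteq A}U_F$, and put $f_t=e^{tL^A}f$. Differentiating this evolution and applying the maximum principle gives
$$\|\partial_df_t\|_\infty\le\|\partial_df\|_\infty+C\int_0^t\sum_{d'\in\mathcal B(d,1)}\|\partial_{d'}f_{t'}\|_\infty\,dt'.$$
By Grönwall's inequality, $\|\partial_df_t\|_\infty\le Ce^{Ct-\operatorname{dist}(d,o)}$.

The same argument bounds every partial derivative of order at most three by $Ce^{Ct}$. Indeed, its commutator with $L^A$ has boundedly many terms, each of order at most three and with a bounded coefficient.

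The function $(L-L^A)f_t$ involves only first derivatives at the boundary of $A$. For large $C'$, it is at most $e^{-2\tau}$ in modulus for $t\le\tau$. Duhamel's formula and (P) give $\|f_\tau-p(f)\|_{L^2(p)}\le Ce^{-c\tau}$. The function $u=-\int_0^\tau f_t\,dt$ satisfies $Lu=f-f_\tau+O(\tau e^{-2\tau})$, so
$$\|f-p(f)-Lu\|_{L^2(p)}\le Ce^{-c\tau}.$$

Replace $u$ by its Fejér mean of degree $N_1=\lceil e^{C''\tau}\rceil$ in each variable. This changes $Lu$ by at most $C|A|^2\tau e^{C\tau}N_1^{-1/2}$, which is at most $e^{-\tau}$ for large $C''$.

For small $c'$, we have $|A|\le\ell$ and $(1+N_1)^{|A|}\le e^{C\tau^{\nu+1}}\le b$. So all nonzero frequencies of the Fejér mean lie in $\mathcal M$. Since $h_n=L\chi_n/|n|^2$, we conclude that $\|f^\perp\|_{L^2(p)}\le Ce^{-c\tau}$. This proves the first claim.

**Step 3: the residual when $\beta_0<1$.** By convexity, $\beta_a\le\beta_0+a\beta_1$ for $a\le1$. Fix $a\in(0,1]$ with $\beta_0+a\beta_1<1$. Apply Lemma 12 to $\sigma=f^\perp p$, for which every $\sigma(h_n)$ with $n\in\mathcal M$ vanishes. This gives
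$$\|f^\perp\|_{L^2(p)}^2=\sigma(f)\le b^{-a}\|f^\perp\|_{L^2(p)}\sum_n|\hat f(n)|W(n)^a.$$
The sum is bounded, because $W(n)\le e^k(1+|n|_\infty)$ and $f\in C^{k+2}$. Thus $\|f^\perp\|_{L^2(p)}\le Cb^{-a}$, which proves the second claim. ∎

### C.4 Proof of Theorem 6

Repeat Appendix B with $h_n=\hat p(\chi_n)-\chi_n$. Then (3) becomes (4), and $u_n=-\bar v_n$. Both $G$ and $\tilde G$ are replaced by the Hermitian matrix
$$G'(n,n')=p(\bar v_n\cdot v_{n'})=\frac{n\cdot n'}{|n||n'|}\,p(\chi_{n'-n}).$$

For $\varphi=\sum m_n\chi_n/|n|$, we have $m^*G'm=p(|\nabla\varphi|^2)$ and $\int|\nabla\varphi|^2dx=|m|^2$. So Lemma 7 gives the conclusion of Lemma 8 directly. That lemma was the only place where (P) or weak coupling was used.

The entries of $G'$ have the same finite range, off-diagonal decay and difference bounds as those in (6). The proof of Lemma 10 therefore applies, without the factor $|n+j|/|n|$.

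In Lemma 11(2), write $\hat p-q_0=(\hat p-p)-(q_0-p)$ and apply the same Bernstein bound to each term, using $M'\ge M$. The rest of B.4 and B.5 is unchanged.

We obtain $|(q_T-\hat p)(\chi_n)|\le e^{-b}$ for all $n$ supported in $S$ with $|n|_\infty\le N$. Jackson's theorem then bounds the error by $CN^{-s}+CN^ke^{-b}$. ∎
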